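# The Price of Removing Negative Weights from Black-Box Debiasing

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional sampler is a map $f$ from priors to posteriors. When a smooth $f$ is trained on $n$ i.i.d. samples from an unknown prior $\pi$, its output law, averaged over the data, misses $f(\pi)$ by $O(1/n)$. Cui and Liu reduce this bias to $O(n^{-k})$ with $k$ black-box calls, but their output is a signed mixture. We ask what it costs to output one genuine sample when $f$ is unknown and each call returns only a draw.

On a continuous space, we construct maps that are quadratic in the prior and on which the signed scheme has worst-case bias $1/(16n^k)$. Every sampler that stops almost surely has worst-case bias at least $(1-o(1))/(16n)$ on them, which is the plug-in value.

On an alphabet of size $m$, we consider maps whose output probabilities have $2k$ derivatives, $k\ge2$, bounded relative to their own minimum. We determine the minimax bias up to constants independent of $n$, $m$ and the budget $K$. With $3\le K\le 2m$ calls on average, it is $n^{-1}\min\{1,(m/(nK))^{k-1}\}$. With at most $K$ calls, where $\log n\le K\le mn^{k-1}/\log n$, it is $n^{-1}\min\{1,m/(K\log n)\}$. On this class, the rate that costs $k$ calls with signed weights therefore costs $\Theta(m)$ expected calls, or $\Theta(mn^{k-1}/\log n)$ calls under a hard limit.

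## 1 Introduction

In conditional sampling, one observes $y^*$ and wants a draw from the posterior of $X$. The prior $\pi$ is often available only through i.i.d. data $X^n=(X_1,\dots,X_n)$. A training procedure, followed by generation conditioned on $y^*$, defines a map $f$ from priors to output laws. The ideal output is $f(\pi)$. The available one is $f(\hat\pi)$, where $\hat\pi$ is the empirical distribution, and nonlinearity makes $\mathbb E f(\hat\pi)$ differ from $f(\pi)$.

Cui and Liu [1] correct this bias while treating $f$ as a black box. They call it on $k$ recursively resampled datasets and combine the resulting laws with alternating weights. They prove bias $O(n^{-k})$ for the Bayes rule with a bounded likelihood, and for all $C^{2k}$ maps on a finite alphabet.

A signed mixture can be used to estimate expectations, but a user of a generative model usually wants a single output. For that purpose, [1, Algorithm 2] proposes rejection sampling. That step evaluates the probabilities of the plug-in and debiased laws, which a black box that only generates samples does not supply. This leaves the following question:

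*If an unknown conditional sampler can only be sampled, how many calls does it take to produce one draw with smaller bias than the plug-in?*

**Contribution.** We answer this with lower bounds against all adaptive procedures, and with samplers that match them.

- **On a continuous space, negative weights can be indispensable.** We give a family of maps, quadratic in the prior and with densities in $[1/2,3/2]$, on which the plug-in is asymptotically minimax, including its constant. This holds among all samplers that stop almost surely. The signed scheme attains every polynomial rate on the same family (Theorem 1).

- **On a finite alphabet, we find the order of the minimax bias.** Under a relative version of the smoothness condition in [1] (Assumption 1), Theorems 2 and 3 give the trade-off between bias and calls, from the plug-in rate down to $n^{-k}$. The table shows its two ends. Constants depend only on $k$ and the smoothness constant.

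| Output and budget | Calls needed for bias $o(1/n)$ | Calls for bias $O(n^{-k})$ |
|---|---|---|
| Signed mixture | $2$ suffice | $k$ suffice |
| One sample, expected calls | $\omega(m/n)$ | $\Theta(m)$ |
| One sample, hard limit | $\omega(m/\log n)$, when $m\ge\log^2 n$ | $\Theta(mn^{k-1}/\log n)$ |

The hard instances depend on the prior through a single Bernoulli parameter. The difficulty therefore comes from the size of the output space, which is exponential in the length of a generated string or image.

Both upper bounds use the following selection rule, with scores constructed in Appendices B and C.

> **Algorithm 1: Two-candidate debiased sampling**
>
> **Require:** data $X^n$, a black box $f$, and a randomized procedure that uses calls to $f$ to give a point a score in $[-1/2,1/2]$.
>
> 1. Draw $Z,Z'$ independently from $f(\hat\pi)$.
> 2. Compute scores $W$ for $Z$ and $W'$ for $Z'$, using fresh calls.
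> 3. Return $Z$ with probability $(1+W-W')/2$. Otherwise return $Z'$.

## 2 Related work

**Jackknife and bootstrap corrections.** The operator used in [1] is the iterated bootstrap [2]. Jiao and Han [3] analyze it, together with the generalized jackknife [4], in the binomial model. Dimension-free bias expansions for smooth functionals of an empirical measure are due to Chassagneux, Szpruch and Tse [5], and [6] gives recent debiasing results in Banach spaces. These works use signed combinations. Our Lemma 3 is an expansion of this known kind, proved here in the form we need. The principle that positivity limits the order of approximation, as detected by quadratic test functions, goes back to Korovkin [7]. An adaptive sampler is nonlinear in $f$, so that principle does not apply to it directly.

**Signed mixtures and Bernoulli factories.** Accept–reject methods sample a signed mixture when its component densities can be evaluated [8, 9]. Approximate rejection sampling [10] likewise assumes access to density ratios. With samples alone, the basic tool is a Bernoulli factory. We use the fast factories of Nacu and Peres [11], fed by a race between two distributions in the manner of [12].

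**Post-processing generative models.** Sampling correctors [13] and black-box attribute alignment [14] also transform a distribution through sample access, for other targets. The closest lower-bound idea that we know appears in [15]. It shows that exact sampling from a power of an unknown law must wait for a collision, by sending the mass of one label to zero. Our Theorem 3 also examines a vanishing mass, but must tolerate approximation error and noisy training data. Bi et al. [16] study the bias forced by novelty and privacy constraints. We impose neither constraint. We know of no earlier bounds on the number of calls needed for a genuine debiased sample.

**Polynomial methods on large alphabets.** Treating frequent and rare symbols separately, and gaining a logarithm on the rare ones with Chebyshev polynomials, comes from functional estimation [17, 18]. We adapt that method to sampling. Here the logarithm is that of the training set size $n$, however large $m$ and $K$ are.

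## 3 Problem setup and notation

The observation $y^*$ and the likelihood are fixed and absorbed into a map $f:\Delta_{\mathcal X}\to\Delta_{\mathcal X}$, where $\Delta_{\mathcal X}$ is the set of probability measures on $\mathcal X$.

A *black-box sampler* $\mathcal A$ receives $X^n\sim\pi^{\otimes n}$ and may use internal randomness. At call $i$ it chooses any prior $p^{(i)}$, measurably and based on everything seen so far. It then receives a fresh draw $Z_i\sim f(p^{(i)})$. After $T$ calls it outputs a point $\hat X\in\mathcal X$, which need not be one of the $Z_i$. Its bias is
$$
\operatorname{bias}(\mathcal A,f,\pi)=\|P_{\hat X}-f(\pi)\|_{\rm TV},
$$
where $P_{\hat X}$ averages over the data, the calls and the internal randomness. The sampler knows a class containing $f$, and its computation is unrestricted.

### 3.1 Plug-in and signed approximations

The plug-in sampler returns one draw from $f(\hat\pi)$. Let $B_nu(p)=\mathbb E u(\hat p)$, where $\hat p$ is the empirical distribution of $n$ draws from $p$. The signed approximation of [1] is $D_{n,k}f(\hat\pi)$, where $D_{n,k}=\sum_{j=0}^{k-1}(I-B_n)^j$. It satisfies
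$$
\mathbb E\,D_{n,k}f(\hat\pi)-f(\pi)=-(I-B_n)^kf(\pi). \tag{1}
$$

### 3.2 Impossibility under smoothness alone

Let $\pi_q=q\delta_1+(1-q)\delta_2$, and write $\mathbb E_q$ for expectation under $X^n\sim\pi_q^{\otimes n}$. The following elementary lemma underlies our discrete lower bounds.

**Lemma 1.** *Let $\phi\ge0$, $M(q)=\mathbb E_q\phi(X^n)$ and $0<a_1\le a_2$. Suppose that*
$$
a_1(q-\tfrac12)^2-\varepsilon\le M(q)\le a_2(q-\tfrac12)^2+\varepsilon
\qquad\text{for }\ \tfrac12\le q\le\tfrac12+\tfrac1{2\sqrt n}.
$$
*Then $\varepsilon\ge 2^{-14}a_1^2/(a_2n)$.*

*Proof.* Put $q_\theta=(1+\tanh\theta)/2$. Then
$$
\Phi(\theta):=M(q_\theta)\cosh^n\theta=\sum_{j=0}^n c_je^{(2j-n)\theta},\qquad c_j\ge0. \tag{2}
$$
Let $\delta=1/(2\sqrt n)$. Cauchy–Schwarz gives $\Phi(\delta)^2\le\Phi(0)\Phi(2\delta)$, and $\cosh^n(2\delta)\le e^{1/2}<2$. Hence
$$
M(q_\delta)^2\le2M(\tfrac12)M(q_{2\delta}).
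$$
Also $q_\delta-\frac12\ge\delta/4$ and $q_{2\delta}-\frac12\le\delta$. If $\varepsilon>a_1\delta^2/32$, we are done. Otherwise the last display gives $(a_1\delta^2/32)^2\le4\varepsilon a_2\delta^2$, which is the claim. ∎

Consider the binary map $f(\pi_q)(\{1\})=(q-\frac12)^2$, to which [1, Theorem 2] applies for every $k$. Take $\phi=\mathbb P(\hat X=1\mid X^n)$ in Lemma 1. Every sampler then has worst-case bias at least $2^{-14}/n$, even if it knows $f$.

This obstruction arises because an output probability touches zero. Our classes exclude such behavior, so as to isolate the cost of black-box access.

### 3.3 Objective and notation

For a class $\mathcal F$, our objective is to find
$$
\inf_{\mathcal A}\ \sup_{f\in\mathcal F,\ \pi}\operatorname{bias}(\mathcal A,f,\pi).
$$
We denote it by $\mathcal R^{\rm avg}(K)$ when $\mathcal A$ must satisfy $\mathbb ET\le K$ for every $f\in\mathcal F$ and every $\pi$. We denote it by $\mathcal R^{\max}(K)$ when $\mathcal A$ must satisfy $T\le K$ on every run.

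**Notation.** We write $[m]=\{1,\dots,m\}$ and $\Delta_m=\Delta_{[m]}$. Total variation is half the $L^1$ distance, logarithms are natural, and $n\ge3$. The Chebyshev polynomial of degree $d$ is $\mathsf T_d$. For $u\in C^r(\Delta_m)$, put
$$
\|u\|_{(r)}=\max_{0\le j\le r}\ \sup\big|\partial^ju(p)[v_1,\dots,v_j]\big|,
$$
where the supremum is over $p\in\Delta_m$ and zero-sum vectors with $\|v_i\|_1\le1$. The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the parameters $k,G$ of Assumption 1.

## 4 Main result

### 4.1 Debiased sampling under continuous prior

Let $\mathcal X=[0,1)$, and let $\Sigma$ be the set of step functions $\sigma:\mathcal X\to\{-1,1\}$ with integral zero. Let $\Psi$ be any set of measurable functions $\psi:\Delta_{\mathcal X}\to[-\frac12,\frac12]$ that contains $0$. Define $\mathcal F(\Psi)$ to consist of the maps
$$
f_{\sigma,\psi}(p)(dx)=\{1+\sigma(x)\psi(p)\}\,dx,\qquad \sigma\in\Sigma,\ \psi\in\Psi .
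$$

**Theorem 1.** *Let $\mathcal A$ stop almost surely for every $f\in\mathcal F(\Psi)$ and every prior.*

*(i) There is a sampler $\mathcal A'$ making at most one call such that, for every $\psi\in\Psi$ and every $\pi$,*
$$
\sup_\sigma\operatorname{bias}(\mathcal A',f_{\sigma,\psi},\pi)\le\sup_\sigma\operatorname{bias}(\mathcal A,f_{\sigma,\psi},\pi).
$$

*(ii) Let $q(p)=p([0,\frac12))$ and $\Psi=\{0\}\cup\{\frac12(q-a)^2:a\in[0,1]\}$. Then*
$$
\sup_{f\in\mathcal F(\Psi),\ \pi}\operatorname{bias}(\mathcal A,f,\pi)\ge\frac{1-6n^{-1/2}}{16n}.
$$
*On this class the plug-in has worst-case bias exactly $1/(16n)$. For every $k\ge1$, the signed approximation $D_{n,k}f(\hat\pi)$ has worst-case bias exactly $1/(16n^k)$.*

**Remark 1.** The theorem allows $\mathbb ET=\infty$. The maps in (ii) are polynomials in the prior, so assuming more derivatives in the prior cannot help. The class does allow densities that oscillate arbitrarily fast in the output variable. Section 4.2 quantifies what happens at a finite resolution.

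**Sketch proof for Theorem 1.** Choose $\sigma$ at random on a very fine partition. The sign $\sigma(\hat X)$ can correlate with the run only if $\hat X$ copies an answer $Z_i$, and the correlation is then $\psi(p^{(i)})$. The sampler thus acts on $\psi$ as a positive linear operator. For quadratic $\psi$, its bias controls the mean squared error of an estimator of $q(\pi)$. Appendix A gives the full proof.

### 4.2 Debiased sampling under discrete prior

Let $\mathcal X=[m]$ with $m\ge2$, and write $f(p)=(g_1(p),\dots,g_m(p))$. Fix an integer $k\ge2$ and a constant $G>1$.

**Assumption 1.** For every $x\in[m]$, we have $g_x\in C^{2k}(\Delta_m)$ and $\|g_x\|_{(2k)}\le G\min_p g_x(p)$.

This is a relative form of [1, Assumption 2]. Different symbols may have very different, unknown probabilities, and some $g_x$ may vanish identically. From now on, $\mathcal F$ is the class of all maps satisfying Assumption 1.

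**Theorem 2 (expected budget).** *For $3\le K\le2m$,*
$$
\mathcal R^{\rm avg}(K)\asymp\frac1n\min\Big\{1,\Big(\frac m{nK}\Big)^{k-1}\Big\}.
$$
*The lower bound holds for all $0<K\le 2m$.*

**Theorem 3 (hard budget).** *For every integer $K\ge\log n$,*
$$
\frac1n\min\Big\{1,\frac m{K\log n}\Big\}\ \lesssim\ \mathcal R^{\max}(K)\ \lesssim\ \frac1n\min\Big\{1,\frac m{K\log n}\Big\}+n^{-k}.
$$
*In particular, the two sides have the same order when $K\le mn^{k-1}/\log n$.*

Solving for $K$, and using monotonicity in $K$, gives the cost of the rate in [1].

**Corollary 1.** *Fix a sufficiently large $C_0=C_0(k,G)$. For all sufficiently large $n$ and all $m\ge2$, the least expected budget that attains worst-case bias $C_0n^{-k}$ on $\mathcal F$ is $\Theta(m)$. The least hard budget is $\Theta(mn^{k-1}/\log n)$.*

**Remark 2.** The dependence on $m$ is caused entirely by requiring a genuine sample. By Lemma 4, a signed combination of $k$ laws, each sampled with one call, has bias $O(n^{-k})$ on $\mathcal F$ uniformly in $m$.

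**Remark 3.** Our samplers keep the variance guarantee of [1]. For every dataset, their conditional output law $Q$ is within a factor $1+O(1/n)$ of $f(\hat\pi)$ at every symbol. This follows from (5), since $|v(x)|\lesssim\mu_x/n$ in both constructions. Lemma 4(d) then gives $\operatorname{Var}_{X^n}Q(S)=O(1/n)$ for every $S\subset[m]$.

**Sketch proof for Theorems 2 and 3.** Raising the probability of a symbol $x$ by $t$ in every call changes a run with probability at most $Kt$. Summing over symbols shows that the sampler can imitate negative weights of total size only $O(K/m)$. Conversely, a jackknife with subsamples of size about $N$ has negative weight $O(N/n)$ and bias $O(n^{-1}N^{1-k})$. A Bernoulli factory implements it with $2+O(mN/n)$ expected calls. The two bounds meet at $N\asymp nK/m$.

A hard limit prevents the factory from finishing on rare symbols. For those we replace division by a polynomial of degree about $\log n$. Its large coefficients are affordable because they multiply small jackknife weights. This corrects symbols down to probability $1/(K\log n)$.

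For the matching lower bound, we differentiate the probability of outputting $x$ with respect to the mass of $x$, at zero. This produces a nonnegative statistic to which Lemma 1 applies. Chebyshev extrapolation transfers the resulting error to a random mass with mean $O(1/(K\log n))$. Appendices B and C give the full proofs.

## 5 Examples

We describe three samplers to show the scope of the results.

**Softmax sampler.** Suppose $g_x(p)\propto s_x\exp\{\zeta_x(p)\}$, with arbitrary weights $s_x\ge0$, not all zero, and logits satisfying $\|\zeta_x\|_{(2k)}\le B$. By the chain and quotient rules, Assumption 1 holds with $G$ depending only on $k$ and $B$. Our hard instances (4) have this form, with logits as small as any prescribed $B>0$. For binary strings of length $d$, obtaining bias $O(n^{-2})$ over this family thus takes $\Theta(2^d)$ expected calls, while a signed mixture needs two.

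**Bayes rule followed by a decoder.** Let
$$
g_x(p)=\frac{\sum_zV(x\mid z)\ell(z)p_z}{\sum_z\ell(z)p_z},
$$
where $0<L_1\le\ell\le L_2$, and the channel $V$ satisfies $V(x\mid z)\le B\,V(x\mid z')$ for all $x,z,z'$. Assumption 1 holds with $G$ depending only on $k$, $B$ and $L_2/L_1$. Our upper bounds therefore apply without knowledge of $\ell$ or $V$.

**Known Bayes rule.** The lower bounds concern an unknown map. If $f$ is known to be the Bayes rule for a known likelihood in $[L_1,L_2]$, rejection sampling from the data already has bias at most $(1-L_1/L_2)^n$.

## 6 Conclusion

Black-box debiasing is cheap for estimating expectations and expensive for generating a sample. On our continuous example, no almost surely finite number of calls improves the leading term of the plug-in's worst-case bias. For relatively smooth maps on $m$ symbols, Theorems 2 and 3 give the cost of each improvement down to $n^{-k}$. Cheaper debiased generation requires something beyond this model, such as probability evaluations or regularity in the output variable.

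## References

[1] H. Cui and J. Liu. A black-box debiasing framework for conditional sampling. *NeurIPS*, 2025. arXiv:2510.11071.

[2] P. Hall and M. A. Martin. On bootstrap resampling and iteration. *Biometrika*, 1988.

[3] J. Jiao and Y. Han. Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inf. Theory*, 2020.

[4] W. R. Schucany, H. L. Gray and D. B. Owen. On bias reduction in estimation. *J. Amer. Statist. Assoc.*, 1971.

[5] J.-F. Chassagneux, L. Szpruch and A. Tse. Weak quantitative propagation of chaos via differential calculus on the space of measures. arXiv:1901.02556.

[6] W. Chang and A. K. Kuchibhotla. Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

[7] P. P. Korovkin. *Linear Operators and Approximation Theory*. 1960.

[8] A. Bignami and A. De Matteis. A note on sampling from combinations of distributions. *J. Inst. Math. Appl.*, 1971.

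[9] C. P. Robert and J. Stoehr. Simulating signed mixtures. arXiv:2401.16828.

[10] A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658.

[11] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Ann. Appl. Probab.* 15:93–115, 2005.

[12] S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. arXiv:1703.04143.

[13] C. Canonne, T. Gouleakis and R. Rubinfeld. Sampling correctors. *SIAM J. Comput.*, 2018.

[14] K. Jiang, M. Austern, E. Dobriban and J. M. Klusowski. Statistical attribute alignment for black-box generative AI via output post-processing. arXiv:2609.31607.

[15] Exact probability powering from samples alone at the collision scale. arXiv:2612.47133.

[16] Y. Bi, H. Yang, J. Cai, Z. Li, Y. Fang and V. D. Calhoun. Copying up to coincidence: sharp prices of novelty and privacy in generative sampling. arXiv:2612.11857.

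[17] J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.

[18] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

[19] J. L. Hodges and E. L. Lehmann. Some problems in minimax point estimation. *Ann. Math. Statist.*, 1950.

## A Proof of Theorem 1

**Part (i).** Let $\mathbb P_0$ be the law of a run of $\mathcal A$ on data from $\pi$, when every call is answered by an independent uniform point. This run stops almost surely because $0\in\Psi$, and its answers are almost surely distinct.

Let $\mathcal C$ be the event that $\hat X=Z_i$ for some $i\le T$. On $\mathcal C$, set $\tilde p=p^{(i)}$. Define
$$
\Lambda_\pi\psi=\mathbb E_0[\psi(\tilde p)\mathbf 1_{\mathcal C}].
$$
The sampler $\mathcal A'$ simulates this run without calling the black box. On $\mathcal C$ it returns one draw from $f(\tilde p)$, and otherwise it returns a fresh uniform point. Its output density is $1+\sigma\Lambda_\pi\psi$. Its bias is therefore $\frac12|\Lambda_\pi\psi-\psi(\pi)|$ for every $\sigma$. It remains to show that
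$$
\sup_\sigma\operatorname{bias}(\mathcal A,f_{\sigma,\psi},\pi)\ge\tfrac12|\Lambda_\pi\psi-\psi(\pi)|. \tag{3}
$$

Split $[0,1)$ into $J$ equal cells. On each cell independently, give $\sigma$ a fair random sign on the left half and the opposite sign on the right half. Let $\mathbb P_J$ be the joint law of $\sigma$ and a run against $f_{\sigma,\psi}$.

Fix $t$. Given $\sigma$, the run restricted to $\{T\le t\}$ has density
$$
\prod_{i\le T}\{1+\sigma(Z_i)\psi(p^{(i)})\}\le(3/2)^t
$$
with respect to $\mathbb P_0$. For a fixed run and all large $J$, the distinct points among $Z_1,\dots,Z_T,\hat X$ lie in different cells, so their signs are independent and fair. The density then averages over $\sigma$ to $1$. Its product with $\sigma(\hat X)$ averages to $\psi(\tilde p)\mathbf 1_{\mathcal C}$. By dominated convergence, as $J\to\infty$,
$$
\mathbb P_J(T\le t)\to\mathbb P_0(T\le t),\qquad
\mathbb E_J[\sigma(\hat X)\mathbf 1_{T\le t}]\to\mathbb E_0[\psi(\tilde p)\mathbf 1_{\mathcal C}\mathbf 1_{T\le t}].
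$$
Hence $\limsup_J|\mathbb E_J\sigma(\hat X)-\Lambda_\pi\psi|\le2\mathbb P_0(T>t)$, and the right side tends to zero as $t\to\infty$. Since $\int\sigma\,df_{\sigma,\psi}(\pi)=\psi(\pi)$ and $|\sigma|=1$, this proves (3).

**Part (ii).** Let $\varepsilon$ be four times the worst-case bias of $\mathcal A$, and put $\chi_a=(q-a)^2$. By (3),
$$
|\Lambda_\pi\chi_a-\chi_a(\pi)|\le\varepsilon\qquad\text{for all }a\in[0,1]\text{ and all }\pi.
$$
The identity $\chi_0+\chi_1-2\chi_{1/2}=\frac12$ gives $\mathbb P_0(\mathcal C^c)\le8\varepsilon$.

Let $\pi$ have mass $a$ on $[0,\frac12)$ and be uniform on each half of $\mathcal X$. The count $nq(\hat\pi)\sim\operatorname{Bin}(n,a)$ is sufficient for $a$. Estimate $a$ by $\tilde a=q(\tilde p)$ on $\mathcal C$, and by $\tilde a=q(\hat\pi)$ otherwise. Since $\mathbb E(q(\hat\pi)-a)^4\le1/(4n^2)$, Cauchy–Schwarz gives
$$
\mathbb E_0(\tilde a-a)^2\le\Lambda_\pi\chi_a+\frac{\sqrt{8\varepsilon}}{2n}\le\Big(\sqrt\varepsilon+\frac1n\Big)^2 .
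$$
The minimax mean squared error for a binomial parameter, with randomized estimators allowed, is $1/\{4(1+\sqrt n)^2\}$ [19]. Therefore
$$
\sqrt\varepsilon\ge\frac1{2(1+\sqrt n)}-\frac1n\ge\frac{1-3n^{-1/2}}{2\sqrt n},
$$
which implies the stated lower bound.

Finally, $(I-B_n)\chi_a=-q(1-q)/n$ and $(I-B_n)\{q(1-q)\}=q(1-q)/n$. By (1), the signed approximation has bias $q(1-q)/(4n^k)$ for each nonzero $\psi\in\Psi$. The maximum is $1/(16n^k)$, and the case $k=1$ is the plug-in. ∎

## B Proof of Theorem 2

### B.1 Lower bound

Write $q(p)=p(\{1\})$. Given $\psi:[0,1]\to[0,\infty)$, a nonzero $s\in[0,\infty)^m$ and $b\in\{0,1\}^m$, consider
$$
g_x(p)=\frac{s_x\{1+b_x\psi(q(p))\}}{\sum_ys_y\{1+b_y\psi(q(p))\}}. \tag{4}
$$

**Lemma 2.** *There is $\gamma_0=\gamma_0(k,G)\in(0,1]$ such that (4) belongs to $\mathcal F$ whenever $\psi$ is smooth and $\max_{0\le j\le2k}\|\psi^{(j)}\|_\infty\le\gamma_0$.*

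*Proof.* The function $g_x$ is a nonnegative constant times $(1+b_x\psi)/(1+\bar b\psi)$, for some $\bar b\in[0,1]$. As $\gamma_0\to0$, this ratio tends to $1$ in $C^{2k}[0,1]$, uniformly in $b_x$ and $\bar b$. Now use $G>1$. ∎

Let $\mathcal A$ have expected budget $K$ and worst-case bias $\varepsilon$, and put $\tau=K/m\le2$. For $h\in(0,1]$ to be chosen, set
$$
\gamma=4^{-k}\gamma_0,\qquad H=\gamma h^{2k},\qquad \psi(q)=H\sin^2\frac{q-1/2}{h}.
$$
Let $f_b$ be the map (4) with all $s_x=1$. It belongs to $\mathcal F$ by Lemma 2. Let $Q_b(\cdot\mid X^n)$ be the output law of $\mathcal A$ against $f_b$, given the data.

Fix $x$, and let $b^0,b^1$ be $b$ with coordinate $x$ set to $0$ and $1$, respectively. Then
$$
f_{b^1}(p)=(1-t(p))f_{b^0}(p)+t(p)\delta_x,\qquad
t=\frac{\psi}{\sum_y(1+b^1_y\psi)}\in\Big[\frac\psi{2m},\frac\psi m\Big].
$$
Every answer is thus at least $1-H/m$ times as likely under $f_{b^1}$ as under $f_{b^0}$. Using $(1-H/m)^T\ge1-TH/m$, we obtain
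$$
Q_{b^1}(x\mid X^n)-Q_{b^0}(x\mid X^n)\ge-\frac Hm\,\mathbb E_{f_{b^0}}[T\mathbf 1_{\hat X=x}\mid X^n].
$$

Take $b$ uniform on $\{0,1\}^m$. Using positive and negative parts, define
$$
\phi_\pm(X^n)=\sum_x\mathbb E_b\{Q_{b^1}(x\mid X^n)-Q_{b^0}(x\mid X^n)\}_\pm,\qquad M_\pm(q)=\mathbb E_q\phi_\pm .
$$
Conditioning on $b_x=0$ at most doubles the mean of a nonnegative quantity. Summing the preceding inequality over $x$ therefore gives
$$
0\le M_-(q)\le2\tau H. \tag{B1}
$$

Each $f_b$ is sampled with $\ell_1$ error at most $2\varepsilon$. Hence $M_+(q)-M_-(q)$ is within $4\varepsilon$ of
$$
\sum_x\mathbb E_b\big[t(\pi_q)\{1-f_{b^0}(\pi_q)(x)\}\big].
$$
Since $f_{b^0}(\pi_q)(x)\le1/m\le\frac12$, it follows that
$$
\tfrac14\psi(q)-4\varepsilon\le M_+(q)-M_-(q)\le\psi(q)+4\varepsilon. \tag{B2}
$$

*Case 1: $\tau\le2^{-22}$.* Choose $h^2=\min\{1,2^{-22}/(n\tau)\}$, so that $h^2\ge1/n$. We have $y^2/2\le\sin^2y\le y^2$ for $0\le y\le\frac12$. By (B1) and (B2), Lemma 1 applies to $\phi_+$ with $a_2=8a_1=\gamma h^{2k-2}$. It gives
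$$
4\varepsilon+2\tau H\ge2^{-20}\gamma h^{2k-2}/n.
$$
The term $2\tau H$ is at most half the right side. Thus $\varepsilon\gtrsim h^{2k-2}/n$, as required.

*Case 2: $2^{-22}<\tau\le2$.* It suffices to prove $\varepsilon\gtrsim n^{-k}$. Let $\delta=n^{-1/2}$, $\lambda=2^{-9}$ and $h=q_{\lambda\delta}-\frac12$. Then $H\asymp n^{-k}$ and $\psi(q_{\lambda\delta})\ge H/2$.

Suppose that $\varepsilon\le H/128$. Then $M_\pm\le6H$. The functions $\Phi_\pm$ defined by (2) are convex, and they lie between $0$ and $12H$ on $[-\delta,\delta]$. By convexity,
$$
\Phi_+(\lambda\delta)-\Phi_+(0)\le\lambda\Phi_+(\delta),\qquad
\Phi_-(0)-\Phi_-(\lambda\delta)\le\lambda\Phi_-(-\delta).
$$
So $\Phi_+-\Phi_-$ increases by at most $24\lambda H<H/16$ between $0$ and $\lambda\delta$. By (B2), it is at most $H/32$ at $0$ and at least $3H/32$ at $\lambda\delta$. This is a contradiction, so $\varepsilon>H/128$. ∎

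### B.2 Upper bound

Let $\hat\pi_N$ denote the empirical distribution of $N$ i.i.d. draws from $\pi$.

**Lemma 3.** *Let $\|u\|_{(2k)}\le1$ and $\pi\in\Delta_m$. Then $|\mathbb Eu(\hat\pi_N)-u(\pi)|\le2/N$ for all $N\ge1$. There is also a polynomial $U$ of degree less than $k$, with $U(0)=u(\pi)$, such that $|\mathbb Eu(\hat\pi_N)-U(1/N)|\lesssim N^{-k}$ for all $N\ge k$.*

*Proof.* Put $\xi_l=\delta_{X_l}-\pi$. For $h\ge0$ with $ih\le1$, let $a_i(h)=\mathbb Eu(\pi+h\sum_{l\le i}\xi_l)$. Let $\nabla$ denote the forward difference in $i$. Taylor's formula and $\mathbb E\xi_l=0$, applied $j\le k$ times, give
$$
\nabla^ja_i(h)=h^{2j}\int_{[0,1]^j}\mathbb E\,\partial^{2j}u(p_t)[\xi_{i+1},\xi_{i+1},\dots,\xi_{i+j},\xi_{i+j}]\prod_{l=1}^j(1-t_l)\,dt
$$
whenever $(i+j)h\le1$. Here $p_t=\pi+h\sum_{l\le i}\xi_l+h\sum_{l\le j}t_l\xi_{i+l}$ lies in $\Delta_m$. Since $\|\xi_l\|_1\le2$, we get $|\nabla^ja_i(h)|\le(2h^2)^j$. Summing the case $j=1$ at $h=1/N$ proves the first claim.

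At $h=1/N$, Newton's formula gives
$$
a_N=\sum_{j<k}\binom Nj\nabla^ja_0+\sum_{i=0}^{N-k}\binom{N-1-i}{k-1}\nabla^ka_i .
$$
The last sum is at most $\binom Nk(2h^2)^k\lesssim N^{-k}$ in absolute value.

For $1\le j<k$, the integral formula shows that $h^{-2j}\nabla^ja_0(h)$ has $k-j$ uniformly bounded derivatives on $[0,1/k]$. It is therefore a polynomial with bounded coefficients, up to an error $O(h^{k-j})$. Multiply it by
$$
\binom Njh^{2j}=\frac{h^j}{j!}\prod_{l=0}^{j-1}(1-lh),
$$
sum over $j$, and discard monomials of degree at least $k$. Adding $a_0=u(\pi)$ gives $U$. ∎

Let $\mu=f(p_0)$, where $p_0$ is the uniform prior. Assumption 1 gives $\|g_x\|_{(2k)}\le G\mu_x$ and $g_x(p)\le Gg_x(p')$ for all $p,p'$. Symbols with $\mu_x=0$ never occur, and we ignore them.

Let $P=f(\hat\pi)$. Take an integer $N$ with $k\le N\le c_0n$, where $c_0\le1/(2k)$ is a small constant. For $1\le j<k$, let $P_j$ be the average of $f$ over the empirical distributions of all subsamples of $jN$ data points, taken without replacement. A draw from $P_j$ costs one call, on a fresh random subsample. Define
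$$
w_j=\frac{jN}{jN-n}\prod_{1\le l<k,\ l\ne j}\frac j{j-l},\qquad
\Gamma_N=\sum_{j=1}^{k-1}w_j(P_j-P).
$$

**Lemma 4.** *The signed measure $\Gamma_N$ has total mass zero, and the following hold for every $x$.*

- *(a) $\sum_j|w_j|\lesssim N/n$.*
- *(b) $|\Gamma_N(x)|\lesssim\mu_x/n$ for every dataset.*
- *(c) $|\mathbb E(P+\Gamma_N)(x)-g_x(\pi)|\lesssim\mu_xn^{-1}N^{1-k}$.*
- *(d) $\operatorname{Var}P(x)\lesssim\mu_x^2/n$.*

*Proof.* The total mass and (a) follow from the definitions.

For (b), delete a uniformly chosen point from a sample of size $l$. The empirical distribution moves by a centered vector of $\ell_1$ norm at most $2/(l-1)$. The mean of $g_x$ thus moves by at most $2G\mu_x/(l-1)^2$. Summing over $l>jN$ gives $|P_j(x)-P(x)|\lesssim\mu_x/N$. Now apply (a).

For (c), the numbers $1-\sum_jw_j,w_1,\dots,w_{k-1}$ are the Lagrange weights at $0$ for the nodes $1/n,1/N,\dots,1/((k-1)N)$. Lemma 3 bounds the error by a constant times $\mu_x\{n^{-k}+(N/n)N^{-k}\}$.

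For (d), replacing one observation changes $P(x)$ by at most $2G\mu_x/n$. Apply the Efron–Stein inequality. ∎

We use the following result of Nacu and Peres [11, Theorem 2 and Proposition 21]. If $I\subset(0,1)$ is a closed interval and $\varphi:I\to(0,1)$ is real analytic, then a $\varphi(\vartheta)$-coin can be simulated exactly from tosses of a $\vartheta$-coin. The number of tosses has an exponential tail, uniformly over $\vartheta\in I$.

**Lemma 5.** *Condition on the data. For each $x$, one can generate a score $W\in[-\frac12,\frac12]$ with $P(x)\mathbb EW=\Gamma_N(x)$. The number $T_x$ of calls satisfies $\mathbb P(T_x>t)\le C(N/n)e^{-c\mu_xt}$ for all integers $t\ge0$.*

*Proof.* Choose index $j$ with probability $4G|w_j|$. These probabilities sum to at most one if $c_0$ is small enough. With the remaining probability, return $W=0$ without a call.

Given $j$, repeatedly choose $P$ or $P_j$ by a fair coin and draw from it. Each draw equals $x$ with probability at least $\mu_x/G$. Among those draws, the indicators that $P_j$ was chosen are i.i.d. coins with parameter
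$$
\vartheta=\frac{P_j(x)}{P(x)+P_j(x)}\in\Big[\frac1{1+G},\frac G{1+G}\Big].
$$
Apply the factory for $\varphi(\vartheta)=\vartheta/\{2G(1-\vartheta)\}$. It returns a bit $V$ with mean $P_j(x)/\{2GP(x)\}$. The score
$$
W=\tfrac12\operatorname{sgn}(w_j)\Big(V-\frac1{2G}\Big)
$$
has the required range and mean.

Given $j$, using more than $t$ calls requires one of two events. Either the first $t$ draws contain at most $t\mu_x/(2G)$ copies of $x$, or the factory needs more than $t\mu_x/(2G)$ tosses. Each has probability at most $Ce^{-c\mu_xt}$, by the Chernoff bound and by [11], respectively. Lemma 4(a) supplies the factor $N/n$. ∎

For any score procedure, put $v(x)=P(x)\,\mathbb E(W\mid X^n,Z=x)$. By symmetry between the two candidates, the conditional output law of Algorithm 1 is
$$
Q=P+v-P\sum_yv(y). \tag{5}
$$
With the scores of Lemma 5, we get $Q=P+\Gamma_N$. The bias is $O(n^{-1}N^{1-k})$ by Lemma 4(c). The expected number of calls is at most
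$$
2+C\frac Nn\sum_x\frac{P(x)}{\mu_x}\le2+CG\,\frac{mN}n .
$$

Take $N=\lfloor c_1nK/m\rfloor$, with $c_1\le c_0/2$ small enough that this cost is at most $2+K/3\le K$. If $N\ge k$, we obtain the claimed upper bound. If $N<k$, then $nK/m\lesssim1$, and the plug-in suffices by Lemma 3. ∎

## C Proof of Theorem 3

Throughout this appendix, $L=\log n$.

### C.1 Lower bound

**Lemma 6.** *For every integer $d\ge2$, there is a finitely supported probability measure $\rho$ on $[0,1]$ with mean at most $1/(4d^2)$, with $\rho(\{0\})\ge\frac12$ and $\rho(\{1\})=1/(8d^2)$, such that*
$$
|E'(0)|\le72d^2\int|E|\,d\rho+18\cdot2^{-d}\max_{|z|\le1}|E(z)|
$$
*for every $E$ analytic near the closed unit disc.*

*Proof.* Let $z_0,\dots,z_d$ be the extremal points of $\mathsf T_d$, mapped affinely to $[1/(2d^2),1/2]$. Let $\lambda_i$ be their Lagrange weights at $0$. These weights alternate in sign, so
$$
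\sum_i|\lambda_i|=\mathsf T_d\Big(\frac{d^2+1}{d^2-1}\Big)\le\Big(\frac{d+1}{d-1}\Big)^d\le9 .
$$
Give $z_i$ mass $|\lambda_i|/(72d^2z_i)$, give $1$ mass $1/(8d^2)$, and put the rest at $0$. The $z_i$ receive total mass at most $\frac14$, and the mean is at most $1/(4d^2)$.

Let $M_0=\max_{|z|\le1}|E(z)|$. The function $\{E(z)-E(0)\}/z$ is bounded by $2M_0$ on the disc. Its Taylor polynomial of degree $d$ therefore has error at most $2M_02^{-d}$ on $[0,\frac12]$. Interpolating that polynomial at the $z_i$ gives
$$
|E'(0)|\le\sum_i|\lambda_i|\frac{|E(z_i)|+|E(0)|}{z_i}+18M_02^{-d}.
$$
Since $\sum_i|\lambda_i|/z_i\le18d^2$, the claim follows. ∎

Let $\mathcal A$ have hard budget $K$ and worst-case bias $\varepsilon$. By adding unused calls, we may assume that it makes exactly $K$. Set
$$
\gamma=\gamma_0/2,\qquad \psi(q)=\gamma(q-\tfrac12)^2,\qquad
s_*=\min\Big\{\frac L{4K},\frac{L^2}m\Big\}\le\frac14,\qquad d=\lceil C_1L\rceil .
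$$
Here $C_1\ge2$ is chosen so that $216n^22^{-d}\le2^{-17}\gamma/n$ for all $n\ge3$.

Draw a random map of the form (4) as follows. Put $s_m=1$ and $b_m=0$. For $x<m$, draw $s_x/s_*\sim\rho$ and a fair bit $b_x$, all independently. Every realization belongs to $\mathcal F$ by Lemma 2.

**Step 1: dependence on one mass.** Fix $x<m$, and fix the parameters $\omega$ of the other symbols. Let
$$
S(q)=\sum_{y\ne x}s_y\{1+b_y\psi(q)\}\ge1,
$$
and let $f_0$ be the map with $s_x=0$. When $(s_x,b_x)=(s,b)$, the map is
$$
f(p)=\frac{f_0(p)+s\beta_b(p)\delta_x}{1+s\beta_b(p)},\qquad
\beta_b(p)=\frac{1+b\psi(q(p))}{S(q(p))}.
$$
We have $0<\beta_b\le2$ and $0\le\beta_1-\beta_0\le1$.

For $I\subset[K]$, consider the run in which calls in $I$ are answered by $x$ and all other calls are answered from $f_0$. Let $\mathbb E^I$ be its expectation given $X^n$. This does not depend on $s$ or $b$. Expanding the mixture at each call shows that $\mathbb P(\hat X=x\mid X^n)$ equals
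$$
F_b(s)=\sum_{I\subset[K]}\mathbb E^I\bigg[\mathbf 1_{\hat X=x}\,
\frac{\prod_{i\in I}s\beta_b(p^{(i)})}{\prod_{i=1}^K\{1+s\beta_b(p^{(i)})\}}\bigg]. \tag{6}
$$
This expression is analytic for $|s|<\frac12$. Comparing it term by term with its value at $s_*$ gives
$$
|F_b(z)|\le\Big(\frac{1+2s_*}{1-2s_*}\Big)^KF_b(s_*)\le e^{6Ks_*}F_b(s_*)\le n^2F_b(s_*),\qquad|z|\le s_*. \tag{7}
$$

Differentiating (6) at zero gives
$$
F_b'(0)=\sum_{i=1}^K\mathbb E^{\{i\}}[\mathbf 1_{\hat X=x}\beta_b(p^{(i)})]
-\mathbb E^\emptyset\Big[\mathbf 1_{\hat X=x}\sum_{i=1}^K\beta_b(p^{(i)})\Big].
$$
Since $F_0(0)=\mathbb E^\emptyset\mathbf 1_{\hat X=x}$ and $0\le\beta_1-\beta_0\le1$, the statistic
$$
\phi_{x,\omega}(X^n)=F_1'(0)-F_0'(0)+KF_0(0)
$$
is nonnegative.

**Step 2: the mean of this statistic.** Fix $q$ and define
$$
E_b(z)=\mathbb E_qF_b(z)-\frac{z\beta_b(\pi_q)}{1+z\beta_b(\pi_q)},\qquad
J_b=\int|E_b(s_*z)|\,\rho(dz).
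$$
For real $s\ge0$, the quantity $E_b(s)$ is the sampler's error at symbol $x$. By (7) and the mass of $\rho$ at $1$,
$$
\max_{|z|\le s_*}|E_b(z)|\le n^2\{|E_b(s_*)|+6s_*\}\le n^2(8d^2J_b+6s_*).
$$
Apply Lemma 6 to $z\mapsto E_b(s_*z)$ and use $n^22^{-d}\le1$. This gives
$$
|E_b'(0)|\le216\,d^2J_b/s_*+108\,n^22^{-d}.
$$
The mass of $\rho$ at $0$ also gives $K|E_0(0)|\le2KJ_0\le d^2J_0/s_*$. Since
$$
\mathbb E_q\phi_{x,\omega}=\frac{\psi(q)}{S(q)}+E_1'(0)-E_0'(0)+KE_0(0),
$$
we conclude that
$$
\Big|\mathbb E_q\phi_{x,\omega}-\frac{\psi(q)}{S(q)}\Big|\le\frac{217d^2}{s_*}(J_0+J_1)+\frac{2^{-17}\gamma}n. \tag{8}
$$

**Step 3: averaging.** Let $\phi$ be the average of $\phi_{x,\omega}$ over $\omega$ and a uniform $x<m$. It is nonnegative and does not depend on $q$.

Every realization of the map is sampled with $\ell_1$ error at most $2\varepsilon$. Therefore $\sum_{x<m}\mathbb E_\omega(J_0+J_1)\le4\varepsilon$. Moreover,
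$$
\mathbb E_\omega S(q)\le1+\frac{2ms_*}{4d^2}\le2,
$$
so Jensen's inequality and $S\ge1$ give $\mathbb E_\omega\{1/S(q)\}\in[\frac12,1]$.

By (8), Lemma 1 applies to $\phi$ with $a_1=\gamma/2$ and $a_2=\gamma$. It yields
$$
\frac{868\,d^2\varepsilon}{(m-1)s_*}+\frac{2^{-17}\gamma}n\ge\frac{2^{-16}\gamma}n .
$$
Hence
$$
\varepsilon\gtrsim\frac{ms_*}{nL^2}\asymp\frac1n\min\Big\{1,\frac m{KL}\Big\}.\qquad∎
$$

### C.2 Upper bound

The plug-in has bias $O(1/n)$. It therefore suffices to construct a sampler with bias $O(\varepsilon_0)$, where
$$
\varepsilon_0=n^{-k}+\frac m{nKL}.
$$
We may assume that $n$ exceeds a constant depending on $k$ and $G$. With the notation of Appendix B.2, set
$$
K'=\lfloor K/(2k+6)\rfloor\asymp K,\qquad
\Gamma^{\rm hv}=\Gamma_{\lfloor c_0n\rfloor},\qquad
\Gamma^{\rm lt}=\Gamma_{\lfloor\sqrt n\rfloor}.
$$
We run Algorithm 1, scoring a candidate $x$ as follows. Steps 1–3 condition on the data. Let $A\ge6k$ be a large constant.

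**Step 1: classification.** Draw $K'$ samples from $\mu=f(p_0)$. Call $x$ *heavy* if it appears at least $AL$ times, and *light* otherwise. The probability $\eta_x$ of being called light does not depend on the data. Chernoff bounds give
$$
1-\eta_x\le n^{-A/6}\ \text{ if }K'\mu_x\le AL/2,\qquad
\eta_x\le n^{-A/4}\ \text{ if }K'\mu_x>2AL. \tag{9}
$$

**Step 2: heavy symbols.** Run Lemma 5 for $\Gamma^{\rm hv}$. If it needs more than $K'$ calls, stop and return score $0$. By (9) and the tail bound of Lemma 5, the probability of entering this branch and stopping early is at most
$$
\max\{n^{-A/6},Cn^{-cA/2}\}\lesssim n^{-k}
$$
when $A$ is large enough.

**Step 3: light symbols.** Put $\kappa=\min\{1,2GAL/K'\}$. Since $K\ge L$, we have $\kappa K'\gtrsim L$. We can therefore choose $d=\lfloor c_2L\rfloor\ge2$, with $c_2$ small enough that
$$
4kd\le\kappa K',\qquad 12^{4d}\le n .
$$
Define the polynomial
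$$
r(y)=\frac{1-\mathsf T_d(1-2y)}{2d^2y}.
$$
It satisfies $r(0)=1$ and $0\le r(y)\le\min\{1,1/(d^2y)\}$ on $(0,1]$. Write
$$
\frac{1-r(y)}y=\sum_{i=0}^{d-2}a_iy^i .
$$
The coefficients of $\mathsf T_d(1-2y)$ alternate in sign, so $\sum_i|a_i|\le\mathsf T_d(3)\le6^d$.

Let $P_j$ and $w_j$ be those defining $\Gamma^{\rm lt}$. Draw independent batches of size $K'$: two from $P$, and one from each of $P_1,\dots,P_{k-1}$. Let $Y,Y_0,Y_1,\dots,Y_{k-1}$ be the respective counts of $x$. With $(\cdot)_i$ denoting a falling factorial, set
$$
U=\bigg(\sum_{i=0}^{d-2}\frac{a_i\,(Y)_i}{\kappa^i\,(K')_i}\bigg)\,\frac{\sum_jw_j(Y_j-Y_0)}{\kappa K'} .
$$
By independence,
$$
P(x)\,\mathbb EU=\Gamma^{\rm lt}(x)\{1-r(P(x)/\kappa)\}. \tag{10}
$$
The score is $U$ clipped to $[-\frac12,\frac12]$.

Suppose that $K'\mu_x\le2AL$. Then $P(x)$ and all $P_j(x)$ are at most $\kappa$. Let $\Xi$ be the maximum of $1$ and the $k+1$ counts divided by $\kappa K'$. Since $(Y)_i/(K')_i\le(Y/K')^i$, Lemma 4(a) gives
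$$
|U|\lesssim n^{-1/2}(6\Xi)^d.
$$
A binomial variable satisfies $\mathbb EY^l\le(\mathbb EY+l)^l$. To see this, expand $Y^l$ in falling factorials, bound the coefficient of $(Y)_i$ by $\binom li l^{l-i}$, and use $\mathbb E(Y)_i\le(\mathbb EY)^i$.

Taking $l=4kd\le\kappa K'$, we get $\mathbb E\Xi^{4kd}\le(k+2)2^{4kd}$. Hence
$$
\mathbb E|U|^{4k}\lesssim n^{-2k}12^{4kd}\le n^{-k}.
$$
Clipping changes the mean by at most $2^{4k-1}\mathbb E|U|^{4k}\lesssim n^{-k}$. By Lemma 4(b), the remaining error in (10) satisfies
$$
|\Gamma^{\rm lt}(x)|\,r(P(x)/\kappa)\lesssim\frac1n\min\Big\{\mu_x,\frac\kappa{d^2}\Big\}\lesssim\frac1n\min\Big\{\mu_x,\frac1{KL}\Big\}.
$$

If instead $K'\mu_x>2AL$, the light branch has probability at most $n^{-k}$ by (9), and its score is bounded.

**Step 4: cost and total bias.** The two candidates together use at most $2+2(k+2)K'\le K$ calls. Steps 1–3 show that the vector $v$ in (5) is
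$$
v=\Gamma^{\rm hv}+u,\qquad u(x)=\eta_x(\Gamma^{\rm lt}-\Gamma^{\rm hv})(x)+e(x),
$$
where, for every dataset,
$$
|e(x)|\lesssim\mu_xn^{-k}+\frac1n\min\Big\{\mu_x,\frac1{KL}\Big\}.
$$
In particular, $\|e\|_1\lesssim\varepsilon_0$.

Let $\nu=\sum_x\eta_x\mu_x$. By (9), $\nu\lesssim mL/K+n^{-k}$. Since $\eta_x$ is independent of the data and $k\ge2$, Lemma 4(b) and (c) give
$$
\|u\|_1\lesssim\nu/n+\varepsilon_0\quad\text{for every dataset},\qquad
\|\mathbb Eu\|_1\lesssim\nu n^{-3/2}+\varepsilon_0,
$$
where expectations are now over the data.

Write $\bar u=\sum_yu(y)$. Since $\Gamma^{\rm hv}$ has total mass zero, (5) gives
$$
\mathbb EQ=\mathbb E(P+\Gamma^{\rm hv})+\mathbb Eu-(\mathbb EP)(\mathbb E\bar u)-\mathbb E[(P-\mathbb EP)\bar u].
$$
The first term is within $O(n^{-k})$ of $f(\pi)$ in $\ell_1$ by Lemma 4(c). Lemma 4(d) gives $\mathbb E\|P-\mathbb EP\|_1\lesssim n^{-1/2}$. Therefore
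$$
\|\mathbb EQ-f(\pi)\|_1\lesssim\varepsilon_0+\nu n^{-3/2}\lesssim\varepsilon_0+\frac{mL}{Kn^{3/2}}\lesssim\varepsilon_0,
$$
where the last step uses $L^2\lesssim\sqrt n$. ∎
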